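\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lam}{\lambda}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\algrule}{\par\noindent\rule[0.5ex]{\columnwidth}{1pt}\par}

\begin{document}

\title{A bundle method with optimal superlinear oracle-complexity\\ for finding solution triples in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bundle methods stop when they have found a point with an $\eps$-subgradient of norm at most $\rho$. This paper determines how many oracle calls this criterion requires for convex nonsmooth composite problems in $\R^n$, when $n$ and $\rho>0$ are fixed and $\eps\to0$. The optimal expected number of calls is
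\[
(n+1+o(1))\,\frac{\log(1/\eps)}{\log\log(1/\eps)}
\]
for every $\rho$ smaller than the Lipschitz constant. Hence the criterion can be met at a superlinear worst-case rate, without any smoothness or growth assumption, although the optimal rate for the function value is only linear. The upper bound is attained by a randomized Newton bundle (NB) method whose output is always correct. The lower bound holds for all randomized algorithms. A deterministic version of NB has the same optimal order, with leading constant $n(n+1)$. The same results hold for minimizing sharp convex functions and for finding nearly stationary points.
\end{abstract}

\section{Introduction}\label{sec:intro}

The goal of this paper is to find the exact cost, in a fixed dimension, of satisfying the stopping test of a bundle method. The setting is the convex nonsmooth composite problem
\begin{equation}\label{eq:prob}
\phi^*:=\min\{\phi(x):=f(x)+h(x):x\in\R^n\},
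\end{equation}
where $f$ is convex, $M$-Lipschitz continuous and given by a first-order oracle, and $h$ is a known proper closed convex function. Following Liang and Monteiro \cite[Definition 6.1]{LM}, we call $(x,v,\eta)$ a \emph{$(\rho,\eps)$-solution triple} if
\begin{equation}\label{eq:triple}
v\in\partial_\eta\phi(x),\qquad \|v\|\le\rho,\qquad \eta\le\eps .
\end{equation}

Liang and Monteiro prove that their relaxed proximal bundle (RPB) method is optimal for finding an $\eps$-solution, i.e., a point with $\phi(x)-\phi^*\le\eps$. For the practical criterion \eqref{eq:triple}, they give an upper bound but no lower bound. Every $\eps$-solution $x$ yields the triple $(x,0,\eps)$, so in fixed dimension a cutting-plane method meets \eqref{eq:triple} with ${\cal O}(n\log(1/\eps))$ calls. This count is optimal for $\eps$-solutions \cite{NY,BGP}. We ask whether it is also optimal for solution triples, and show that it is not, for any $\rho>0$.

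{\bf Contributions.} Fix $n$, $M$, a bound $R$ on the distance from the initial point to the solution set, and $\rho\in(0,M)$. Let $K:=\log(1/\eps)$. We prove the following as $\eps\to0$:
\begin{itemize}
\item[1)] a Newton bundle (NB) method finds a $(\rho,\eps)$-solution triple with at most $(n+1+o(1))K/\log K$ calls in expectation, uniformly over all instances;
\item[2)] every randomized algorithm needs $(n+1-o(1))K/\log K$ calls, even if $h\equiv0$, only the point $x$ is requested, and a small constant probability of success is enough;
\item[3)] a deterministic version of NB makes at most $(n(n+1)+o(1))K/\log K$ calls;
\item[4)] the same bounds hold for $\eps$-solutions of sharp problems and for nearly stationary points.
\end{itemize}
Equivalently, the best tolerance that can be guaranteed with $T$ expected calls is $\eps=T^{-(1+o(1))T/(n+1)}$.

The mechanism is as follows. The tolerance $\rho$ allows an algorithm to freeze the directions in which $\phi$ is almost flat. In the other directions $\phi$ is sharp. Along each ray from the minimizer, its slopes are monotone and bounded. Hence, at most of $K$ successive scales, $\phi$ agrees with a cone up to an average relative error of about $1/K$. At such a scale, $n+1$ cuts locate the apex of the cone about $K$ times more accurately than before.

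{\bf Related works.} Dimension-free bounds for proximal bundle methods can be found in \cite{LM,LM2,DG,LZ}. Linear convergence under piecewise smoothness is studied in \cite{LinZ}, and optimal subgradient methods under error bounds in \cite{Wang}. Papers \cite{DD,KS} consider nearly stationary points of Lipschitz convex functions. The closest lower bound we know is the bound $\Omega(\sqrt{\log(1/\eps)})$ of Kornowski and Shamir \cite[Theorem 5]{KS}. Subsection \ref{subsec:compare} compares these results with ours.

Superlinear convergence in nonsmooth optimization is known under structural assumptions. Examples are the univariate method of \cite{LeM}, the ${\cal VU}$-algorithm of \cite{MS}, and the method of Charisopoulos and Davis \cite{CD} for sharp semismooth problems with known optimal value. These rates depend on local properties of the individual function. We are not aware of an earlier superlinear bound that is uniform over all Lipschitz convex functions on $\R^n$.

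Three of our ingredients have precedents. Solving a linear system built from a small bundle of cuts is the idea behind the inner routine of \cite{CD}. Trading progress in the gap against change in the slope appears in Radzik's analysis \cite{Radzik} of the univariate Newton--Dinkelbach method. Hiding a minimizer in nested regions goes back to \cite{NY} and is also used in \cite{KS}.

{\bf Organization of the paper.} Section \ref{sec:assump} gives the assumptions and explains how RPB is used to produce a triple. Section \ref{sec:NB} states NB and its complexity bounds. Section \ref{sec:null} bounds the number of null blocks of NB, and Section \ref{sec:proof} proves the upper bound. Section \ref{sec:other} treats sharp problems and near-stationarity. Section \ref{sec:opt} states the lower bound and the resulting optimality theorem. Section \ref{sec:concl} lists open questions, and Appendix \ref{sec:lb} proves the lower bound.

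\subsection{Basic definitions and notation}

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The closed Euclidean ball with center $c$ and radius $r$ is $\bar B(c,r)$. Logarithms are natural. For $\eta\ge0$, the inclusion $v\in\partial_\eta\phi(x)$ means that $\phi(u)\ge\phi(x)+\inner{v}{u-x}-\eta$ for all $u\in\R^n$.

Throughout, $n\ge1$, $M>0$, $R>0$ and $\rho\in(0,M)$ are fixed, $\eps\in(0,1)$, and $K=\log(1/\eps)$. The letter $C$ denotes a positive constant that depends only on $(n,M,R,\rho)$ and may change from one occurrence to the next. Asymptotic notation in our results refers to $\eps\to0$ with these four parameters fixed.

\section{Assumptions and the role of the RPB method}\label{sec:assump}

Subsection \ref{subsec:assump} describes the model and removes the composite term. Subsection \ref{subsec:rpb} shows that a constant number of RPB iterations turns a suitable point into a solution triple.

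\subsection{Assumptions}\label{subsec:assump}

An \emph{instance} consists of an initial point $x_0\in\R^n$ and a triple $(f,f';h)$ such that:
\begin{itemize}
\item[(A1)] $f:\R^n\to\R$ is convex and $M$-Lipschitz continuous, and $f'$ is a Borel map with $f'(x)\in\partial f(x)$ for all $x\in\R^n$;
\item[(A2)] $h$ is proper, closed and convex;
\item[(A3)] problem \eqref{eq:prob} has an optimal solution $x_0^*$ with $\|x_0-x_0^*\|\le R$.
\end{itemize}
An oracle call at $x\in\R^n$ returns $(f(x),f'(x))$. Unlike \cite{LM}, we assume that the Lipschitz bound and the oracle for $f$ are available outside the domain of $h$. No Lipschitz condition is imposed on $h$.

An algorithm knows $x_0$, $h$, $M$, $R$, $\rho$ and $\eps$. Its queries, its decision to stop and its output are Borel functions of the previous answers and a random seed. Only oracle calls are counted.

\begin{lemma}\label{lem:env}
For every $x$, the minimum in $\hat h(x):=\min_y\{h(y)+2M\|x-y\|\}$ is attained at some point $y(x)$. Moreover, $\psi:=f+\hat h$ has the following properties:
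\begin{itemize}
\item[a)] it is convex and $3M$-Lipschitz continuous, and $\min\psi=\psi(x_0^*)=\phi^*$;
\item[b)] if $v\in\partial_\eta\psi(x)$ and $\|v\|\le M$, then $v\in\partial_\eta\phi(y(x))$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $h(y)\ge\phi^*-f(x)-M\|x-y\|$, the function being minimized is closed and coercive. So the minimum is attained. The function $\hat h$ is convex and $2M$-Lipschitz continuous, and $\hat h\le h$. Together with (A1), this gives
\[
\phi(y(x))+M\|x-y(x)\|\le\psi(x)\le\phi(x),
\]
and a) follows. Under the assumptions of b), every $u$ satisfies
\[
\phi(u)\ge\psi(u)\ge\psi(x)+\inner{v}{u-x}-\eta\ge\phi(y(x))+\inner{v}{u-y(x)}-\eta. \qedhere
\]
\end{proof}

Because $h$ is known, one oracle call provides the value and a subgradient of $\psi$.

\subsection{Review of one RPB cycle}\label{subsec:rpb}

The next statement is Proposition 4.8 of \cite{LM}, applied to the first serious iteration of RPB with a zero composite term.

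\begin{proposition}[\cite{LM}]\label{prop:rpb}
Let $\psi:\R^n\to\R$ be convex and $L$-Lipschitz continuous and have a minimizer. Run RPB from $z$ with prox stepsize $\lam>0$ and tolerance $\delta>0$. After at most $16^{4/3}\lam L^2/\delta+1$ iterations, each making one call, it has produced a cutting-plane model $\Gamma\le\psi$, the minimizer $z^+$ and minimum value $m$ of $\Gamma+\|\cdot-z\|^2/(2\lam)$, and a point $\tilde z$ with
\begin{equation}\label{eq:serious}
\psi(\tilde z)+\frac{1}{2\lam}\|\tilde z-z\|^2-m\le\delta .
\end{equation}
\end{proposition}

\begin{lemma}\label{lem:certify}
Let $\psi$ be as in Lemma \ref{lem:env}, and suppose that $z$ satisfies
\begin{equation}\label{eq:ekeland}
\psi(u)\ge\psi(z)-\eps-\frac\rho2\|u-z\|\qquad\forall u\in\R^n .
\end{equation}
Apply Proposition \ref{prop:rpb} with $\lam=8\eps/\rho^2$ and $\delta=\eps$, and set $v:=(z-z^+)/\lam$. Then at most $C$ calls are made, and $(y(\tilde z),v,\eps)$ is a $(\rho,\eps)$-solution triple of \eqref{eq:prob}.
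\end{lemma}

\begin{proof}
The bound on the calls holds because $\lam/\delta=8/\rho^2$. Since $v\in\partial\Gamma(z^+)$ and $\Gamma\le\psi$, we have $v\in\partial_\eta\psi(\tilde z)$ with $\eta:=\psi(\tilde z)-\Gamma(z^+)-\inner{v}{\tilde z-z^+}$. The left side of \eqref{eq:serious} equals $\eta+\|\tilde z-z^+\|^2/(2\lam)$, and hence $\eta\le\eps$.

Strong convexity of the prox subproblem gives $\psi(z)\ge\Gamma(z)\ge m+\lam\|v\|^2/2$. On the other hand, \eqref{eq:serious} and \eqref{eq:ekeland} give
\[
m\ge\psi(z)-2\eps+\min_{t\ge0}\left\{\frac{t^2}{2\lam}-\frac{\rho t}2\right\}=\psi(z)-2\eps-\frac{\lam\rho^2}8 .
\]
Thus $\|v\|^2\le\rho^2/4+4\eps/\lam\le\rho^2$, and Lemma \ref{lem:env}(b) completes the proof.
\end{proof}

\section{The NB method and main results}\label{sec:NB}

The three subsections below state the method, give its complexity bounds, and compare them with earlier ones.

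\subsection{The NB method}\label{subsec:method}

By Lemma \ref{lem:certify}, it suffices to find a point satisfying \eqref{eq:ekeland}. To do so, NB works with the convex $1$-Lipschitz function
\begin{equation}\label{eq:F}
F:=\frac1{4M}\left(\psi+\frac\rho4\|\cdot-x_0\|\right)
\end{equation}
and with the following constants, none of which depends on $\eps$:
\begin{equation}\label{eq:const}
\omega:=\frac{\rho}{16M},\quad \tau_k:=\frac{2^{k-n}\omega}{129^{n}}\ \ (0\le k\le n),\quad \alpha:=\frac{\tau_0}{\sqrt n},\quad \Lambda:=\frac{8\sqrt n}{\alpha},\quad G:=n\left(\frac4\alpha\right)^n .
\end{equation}

For $I\subseteq\{1,\dots,n\}$, $c\in\R^n$ and $r>0$, let $k:=|I|$ and
\[
V:=\{d\in\R^n:d_i=0\ \ \forall i\notin I\},\qquad A:=c+V,\qquad Q(I,c,r):=\{x\in A:\|x-c\|_\infty\le r\}.
\]
The coordinates in $I$ are \emph{free} and the others are \emph{frozen}. The symbols $k$, $V$ and $A$ always refer to the cube under discussion. The \emph{margin} of $Q=Q(I,c,r)$ is
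\[
\mu(Q):=\min_{\partial Q}F-\min_QF,
\]
where $\partial Q$ is the boundary of $Q$ relative to $A$, and $\mu(Q):=\infty$ if $I=\emptyset$. We call $Q$ a \emph{trap} if $\mu(Q)\ge\tau_kr$.

NB uses three procedures, each with $k\ge1$. A \emph{$t$-minimizer} on a set is a point of that set at which $F$ exceeds its minimum over the set by at most $t$.

\medskip
\noindent{\bf Newton$(I,c,s)$.} For $j=0,\dots,k$, do the following. Choose, by any fixed Borel rule, a unit vector $u_j\in V$ which, when $j\ge1$, satisfies
\begin{equation}\label{eq:dir}
\inner{u_j}{g_0}\le0,\qquad \inner{u_j}{g_i-g_0}=0\quad(0<i<j).
\end{equation}
Call the oracle at $y_j:=c+s(\Lambda u_j+\zeta_j)$. In the \emph{randomized} version, $\zeta_j$ is drawn independently and uniformly from the unit ball of $V$. In the \emph{deterministic} version, $\zeta_j=0$. Let $g_j$ be the projection onto $V$ of the resulting subgradient of $F$, and let $\ell_j:=F(y_j)+\inner{g_j}{\cdot-y_j}$. After these $k+1$ calls, return the solution $c^+\in A$ of
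\begin{equation}\label{eq:newton}
\ell_0(c^+)=\ell_1(c^+)=\cdots=\ell_k(c^+),
\end{equation}
or return $c$ if this linear system is singular.

\medskip
\noindent{\bf Test$(Q)$}, for $Q=Q(I,c,r)$. Compute $\tau_kr$-minimizers $x$ on $Q$ and $y$ on $\partial Q$. Accept $Q$ if and only if $F(y)-F(x)\ge2\tau_kr$.

\medskip
\noindent{\bf Safe$(Q)$}, for a trap $Q=Q(I,c,r)$. Let $r':=r/32$. Compute a $\tau_kr'$-minimizer $c'$ on $Q$, and then a $\tau_kr'$-minimizer $y$ on the boundary of $Q':=Q(I,c',r')$.
\begin{itemize}
\item (\emph{Contraction}) If $F(y)-F(c')\ge13\tau_kr'$, return $Q'$.
\item (\emph{Freezing}) Otherwise, choose $i\in I$ with $|y_i-c'_i|=r'$ and return $Q(I\setminus\{i\},\tilde c,r)$, where $\tilde c$ is $c$ with its $i$-th coordinate replaced by $(c'_i+y_i)/2$.
\end{itemize}

\algrule
NB
\algrule
\begin{itemize}
\item[0.] Given $\theta\in(0,1/8]$ and an integer $B\ge1$, set $Q=Q(\{1,\dots,n\},x_0,2R)$.
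\item[1.] Write $Q=Q(I,c,r)$. If $I=\emptyset$ or $r\le\eps/(4M\sqrt n)$, go to step 4.
\item[2.] Set $c^0=c$ and $c^{i+1}=\mbox{Newton}(I,c^i,\theta^ir)$ for $i=0,\dots,B-1$. Let $\hat Q=Q(I,c^B,\theta^Br)$.
\item[3.] {\bf If} Test accepts $\hat Q$,
\begin{itemize}
\item[3.a)] {\bf then} (serious block) set $Q\leftarrow\hat Q$;
\item[3.b)] {\bf else} (null block) repeat $Q\leftarrow\mbox{Safe}(Q)$ until a coordinate is frozen or the radius of $Q$ is at most $\theta^Br/4$.
\end{itemize}
Go to step 1.
\item[4.] Run the RPB cycle of Lemma \ref{lem:certify} from $z=c$ and output the resulting triple.
\end{itemize}
\algrule

Some comments on NB are in order. First, a vector $u_j$ satisfying \eqref{eq:dir} exists because there are only $j-1<k$ equations and the sign of $u_j$ is free. Second, if $0$ is interior to the convex hull of the $g_j$ in $V$, then $c^+$ minimizes the cutting-plane model $\max_j\ell_j$ on $A$. The analysis does not need this condition. Third, Test and Safe make at most $C$ calls each. Indeed, they minimize a $1$-Lipschitz function to an accuracy proportional to the radius of the cube, so even a grid of fixed cardinality suffices.

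We call one execution of Newton a \emph{round} with radius $s$, and one execution of steps 2--3 a \emph{block}. A \emph{phase} consists of all blocks that start with the same set $I$. There are at most $n$ phases, and $A$ is constant within each of them.

\subsection{A general oracle-complexity bound for NB}\label{subsec:main}

Let $p:=1$ for the randomized version of NB and $p:=n$ for the deterministic one. The following theorem is proved in Section \ref{sec:proof}.

\begin{theorem}\label{thm:main}
For every instance, every $\theta\in(0,1/8]$ and every integer $B\ge1$, the following hold:
\begin{itemize}
\item[a)] every run of NB stops and outputs a $(\rho,\eps)$-solution triple;
\item[b)] the expected number of null blocks is at most $C\theta^{-p}$;
\item[c)] the expected number of oracle calls is at most
\begin{equation}\label{eq:general}
\left(n+1+\frac CB\right)\frac{K}{\log(1/\theta)}+CB\,\theta^{-p}\log(1/\theta).
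\end{equation}
\end{itemize}
\end{theorem}

The essential point is that the bound in b) does not depend on $\eps$. Hence $\theta$ can tend to zero together with $\eps$.

\begin{corollary}\label{cor:main}
For all sufficiently small $\eps$, NB with $\theta=(K^{-1}\log^4K)^{1/p}$ and $B=\lceil\log K\rceil$ makes at most
\begin{equation}\label{eq:upper}
\left(p(n+1)+C\,\frac{\log\log K}{\log K}\right)\frac K{\log K}
\end{equation}
oracle calls in expectation on every instance.
\end{corollary}

\begin{proof}
We have $\log(1/\theta)=(\log K-4\log\log K)/p$, and the second term of \eqref{eq:general} is at most $CK/\log^2K$.
\end{proof}

\subsection{Comparison with other complexity bounds}\label{subsec:compare}

For fixed $\rho$, the bound for solution triples in \cite[Theorem 6.4]{LM} grows like $\eps^{-2}$. For a nearly stationary point with radius $\eps$ (see Section \ref{sec:other}), the bounds of \cite{DD} and \cite[Theorem 6]{KS} grow like $\eps^{-2}$ and $\eps^{-2/3}$, up to logarithms. These three bounds are dimension-free. In fixed dimension, the best earlier bound we know is the ${\cal O}(nK)$ bound of cutting-plane methods \cite{NY}, which can also supply accuracy certificates \cite{NOR}. Corollary \ref{cor:main} improves it by a factor of order $\log K$.

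On the side of lower bounds, Theorems 4 and 5 of \cite{KS} show that near-stationarity on the real line requires $\Omega(K)$ calls for nonconvex functions and $\Omega(\sqrt K)$ calls for convex ones. Our results show that the exact answer for convex functions on the line is $(2+o(1))K/\log K$. In particular, the nonconvex bound does not extend to the convex case.

The improvement is asymptotic. The constant $C$ in our proof grows exponentially with a power of $n$ and, for fixed $n$, polynomially with $M/\rho$. We therefore do not claim that NB is preferable to the methods above at practical accuracies or in high dimension.

\section{Analysis of null blocks}\label{sec:null}

Subsection \ref{subsec:trap} shows that NB always holds a trap. Subsection \ref{subsec:round} analyzes one Newton round, and Subsection \ref{subsec:count} counts the null blocks.

\subsection{Properties of traps}\label{subsec:trap}

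\begin{lemma}\label{lem:trap}
Let $Q=Q(I,c,r)$ be a trap with $k\ge1$. Then $F_A:=\min_AF$ equals $\min_QF$. Moreover, every minimizer $x^*$ of $F$ on $A$ lies in $Q\setminus\partial Q$, and every $x\in A$ outside $Q\setminus\partial Q$ satisfies
\begin{equation}\label{eq:growth}
F(x)-F_A\ge\mu(Q)\max\left\{1,\frac{\|x-x^*\|_\infty}{2r}\right\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $x^*$ minimize $F$ on $Q$. It is not in $\partial Q$, so by convexity it minimizes $F$ on $A$. For $x$ as in the statement, the segment $[x^*,x]$ meets $\partial Q$ at a point $y$ with $\|y-x^*\|_\infty\le\min\{2r,\|x-x^*\|_\infty\}$. Convexity gives
\[
F(x)-F_A\ge(F(y)-F_A)\frac{\|x-x^*\|_\infty}{\|y-x^*\|_\infty}.
\]
This proves \eqref{eq:growth}, and shows that $F$ has no minimizer on $A$ outside $Q\setminus\partial Q$.
\end{proof}

\begin{lemma}\label{lem:safe}
The following hold:
\begin{itemize}
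\item[a)] Test accepts only traps, and it accepts every cube $Q(I,c,r)$ whose margin is at least $3\tau_kr$;
\item[b)] a contraction returns a cube $Q'$ with $\mu(Q')\ge12\tau_kr'$;
\item[c)] at a freezing, the points $c'$ and $y$ lie in $Q$ and satisfy
\begin{equation}\label{eq:witness}
\max\{F(c'),F(y)\}\le F_A+14\tau_kr'<F_A+\tau_kr/2,
\end{equation}
and the returned cube is a trap on which the minimum of $F$ is less than $F_A+\tau_kr/2$;
\item[d)] the cube $Q$ maintained by NB is always a trap.
\end{itemize}
\end{lemma}

\begin{proof}
a) The number $F(y)-F(x)$ computed by Test differs from the margin by at most $\tau_kr$.

b) We have $\mu(Q')\ge F(y)-\tau_kr'-F(c')\ge12\tau_kr'$.

c) Inequality \eqref{eq:witness} follows from $F(c')\le F_A+\tau_kr'$, $F(y)<F(c')+13\tau_kr'$ and $r'=r/32$. By \eqref{eq:growth}, it implies $y\in Q$. Thus the returned cube is a slice of $Q$ that contains $(c'+y)/2$, and its relative boundary lies in $\partial Q$. The minimum of $F$ on it is less than $F_A+\tau_kr/2$, so its margin is at least $\tau_kr/2=\tau_{k-1}r$.

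d) The initial cube contains $x_0^*$, where $4MF\le\phi^*+\rho R/4$. On its boundary, $4MF\ge\phi^*+\rho R/2$. Its margin is therefore at least $\omega R\ge2R\tau_n$. Now use a)--c) and induction.
\end{proof}

\subsection{The error of a Newton round}\label{subsec:round}

Fix a phase, and let $x^*$ be the minimizer of $F$ on $A$ with least norm. This point is determined by the instance and by the history before the phase. For $s>0$ and $d\in V$, define
\begin{equation}\label{eq:D}
D(s,d):=\frac{F(x^*+2sd)-F_A}{2s}-\frac{F(x^*+sd)-F_A}{s}.
\end{equation}
This quantity measures, in the direction $d$ and at the scale $s$, how far $F$ is from a cone with apex at $x^*$.

\begin{lemma}\label{lem:D}
The following hold:
\begin{itemize}
\item[a)] $D\ge0$, and $\sum_tD(s_t,d)\le\|d\|$ whenever $s_{t+1}\le s_t/2$ for all $t$;
\item[b)] $D(s,\cdot)$ is $2$-Lipschitz continuous, and $D(s,d)=\|d\|\,D(s\|d\|,d/\|d\|)$ for $d\ne0$;
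\item[c)] if an affine function $\ell$ satisfies $\ell\le F$ on $A$, with equality at $x^*+sd$, then $0\le F_A-\ell(x^*)\le2sD(s,d)$.
\end{itemize}
\end{lemma}

\begin{proof}
The quotient $(F(x^*+sd)-F_A)/s$ is nondecreasing in $s$ and takes values in $[0,\|d\|]$. The number $D(s,d)$ is its increment over $[s,2s]$, and the intervals $[s_t,2s_t]$ have disjoint interiors. This proves a). Statement b) is immediate from \eqref{eq:D}. For c), note that
\[
F_A\ge\ell(x^*)=2\ell(x^*+sd)-\ell(x^*+2sd)\ge2F(x^*+sd)-F(x^*+2sd)=F_A-2sD(s,d).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:newton}
Consider a round Newton$(I,c,s)$ with $\|c-x^*\|_\infty\le s$, and let $d_j:=(y_j-x^*)/s$. Then:
\begin{itemize}
\item[a)] $\Lambda/2\le\|d_j\|\le2\Lambda$ for $j=0,\dots,k$;
\item[b)] if $F(x)-F_A\ge\alpha\|x-x^*\|$ for all $x\in A$ with $\|x-x^*\|_\infty\ge s$, then
\[
\|c^+-x^*\|\le2Gs\max_{0\le j\le k}D(s,d_j).
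\]
\end{itemize}
\end{lemma}

\begin{proof}
a) This follows from $\|d_j-\Lambda u_j\|\le1+\sqrt n\le2\sqrt n\le\Lambda/2$.

b) By a), $\|y_j-x^*\|_\infty\ge s\Lambda/(2\sqrt n)\ge s$. The subgradient inequality and the hypothesis then give $\inner{g_j}{d_j}\ge(F(y_j)-F_A)/s\ge\alpha\|d_j\|$. Since $\|g_j\|\le1$ and $\alpha\le1$, it follows that
\[
\Lambda\inner{g_j}{u_j}\ge\alpha(\Lambda-2\sqrt n)-2\sqrt n\ge\alpha\Lambda-4\sqrt n=\alpha\Lambda/2 .
\]
By \eqref{eq:dir}, for $j\ge1$ the vector $g_j-g_0$ is therefore at distance at least $\alpha/2$ from the span of $g_1-g_0,\dots,g_{j-1}-g_0$.

Let $H$ be the $k\times k$ matrix whose rows are the vectors $g_j-g_0$, written in the free coordinates. We have shown that $|\det H|\ge(\alpha/2)^k$, so \eqref{eq:newton} is nonsingular. The norm of a column of $H^{-1}$ is the volume spanned by the other $k-1$ rows of $H$, divided by $|\det H|$. The rows have norm at most $2$, so this norm is at most $(4/\alpha)^n$.

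With $e_j:=F_A-\ell_j(x^*)$, system \eqref{eq:newton} reads
\[
\inner{g_j-g_0}{c^+-x^*}=e_j-e_0,\qquad j=1,\dots,k .
\]
Hence $\|c^+-x^*\|\le G\max_j|e_j-e_0|$. Finally, $0\le e_j\le2sD(s,d_j)$ by Lemma \ref{lem:D}(c).
\end{proof}

\subsection{An upper bound on the number of null blocks}\label{subsec:count}

Let $\beta:=\theta/(4G)$. A round Newton$(I,c,s)$ is called \emph{bad} if $\|c-x^*\|_\infty\le s$ and $D(s,d_j)>\beta$ for some $j$.

The growth hypothesis of Lemma \ref{lem:newton}(b) is not known to hold when a round is executed. The next proof obtains it afterwards, from the Safe steps that follow a rejection.

\begin{lemma}\label{lem:null}
A null block in which no coordinate is frozen contains a bad round.
\end{lemma}

\begin{proof}
Let the block start from $Q(I,c,r)$, and let $\hat r:=\theta^Br$. The block ends with a contraction to a cube of radius $r'\le\hat r/4$. A point $x\in A$ with $\|x-x^*\|_\infty\ge2r'$ is not in the relative interior of that cube. Hence Lemmas \ref{lem:trap} and \ref{lem:safe}(b) give
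\begin{equation}\label{eq:posterior}
F(x)-F_A\ge6\tau_k\|x-x^*\|_\infty\ge\alpha\|x-x^*\|\qquad\mbox{for all $x\in A$ with }\|x-x^*\|_\infty\ge\hat r/2 .
\end{equation}
So the growth hypothesis of Lemma \ref{lem:newton}(b) holds for every round of the block.

Suppose that no round is bad. We have $\|c^0-x^*\|_\infty\le r$ by Lemma \ref{lem:trap}. If $\|c^i-x^*\|_\infty\le\theta^ir$, then Lemma \ref{lem:newton}(b) yields
\[
\|c^{i+1}-x^*\|\le2G\beta\,\theta^ir=\theta^{i+1}r/2 .
\]
By induction, $\|c^B-x^*\|_\infty\le\hat r/2$. Thus $x^*\in\hat Q$, and every $x\in\partial\hat Q$ has $\|x-x^*\|_\infty\ge\hat r/2$. By \eqref{eq:posterior}, $\mu(\hat Q)\ge3\tau_k\hat r$. Then Test accepts $\hat Q$ by Lemma \ref{lem:safe}(a), which is a contradiction.
\end{proof}

\begin{proposition}\label{prop:bad}
The expected number of bad rounds in a phase is at most $C\theta^{-p}$.
\end{proposition}

\begin{proof}
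Let $s_1,s_2,\dots$ be the radii of the rounds of the phase. A block that freezes no coordinate multiplies the radius of $Q$ by at most $\theta^B$, whether it is serious or null. Hence $s_{t+1}\le\theta s_t$ for all $t$, also across blocks.

\emph{Randomized version.} Define
\[
Z(s):=\{d\in V:\|d\|\le2\Lambda,\ D(s,d)>\beta\},
\]
and normalize the Lebesgue measure $\vol$ on $V$ so that the unit ball has volume one. Given everything that happened before $\zeta_j$ is drawn, $d_j$ is uniform on a ball of radius one in $V$. By Lemma \ref{lem:newton}(a), the probability that round $t$ is bad, given the history before it, is therefore at most $(k+1)\vol\,Z(s_t)$. On every run, Lemma \ref{lem:D}(a) gives
\[
\sum_t\vol\,Z(s_t)\le\frac1\beta\int_{\|d\|\le2\Lambda}\sum_tD(s_t,d)\ {\rm d}\vol(d)\le\frac{(2\Lambda)^{k+1}}{\beta}.
\]
Summing the conditional probabilities and taking expectations gives the bound $C/\theta$.

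\emph{Deterministic version.} Fix a $\beta/(8\Lambda)$-net of the unit sphere of $V$ with at most $C\beta^{-(k-1)}$ points. For a bad round with radius $s$, choose $j$ with $D(s,d_j)>\beta$ and set $\tilde s:=s\|d_j\|$. Assign the round to a net point $u$ closest to $d_j/\|d_j\|$. Lemmas \ref{lem:D}(b) and \ref{lem:newton}(a) give
\[
D(\tilde s,u)\ge\frac{\beta}{2\Lambda}-\frac{2\beta}{8\Lambda}=\frac\beta{4\Lambda}.
\]
From one bad round to the next, $\tilde s$ is multiplied by at most $4\theta\le1/2$. By Lemma \ref{lem:D}(a), at most $4\Lambda/\beta$ rounds are assigned to each net point. The total is at most $C\beta^{-k}\le C\theta^{-n}$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

It remains to check that freezing coordinates does not create a large subgradient.

\begin{lemma}\label{lem:final}
The point $z=c$ with which NB enters step 4 satisfies \eqref{eq:ekeland}.
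\end{lemma}

\begin{proof}
Let $\bar I$ and $\bar A$ be the final index set and affine subspace, and let $\bar x$ minimize $F$ on $\bar A$. There is $g\in\partial F(\bar x)$ whose coordinates in $\bar I$ vanish. We first show that $\|g\|\le\omega$. In this proof $g_j$ denotes the $j$-th coordinate of $g$, and $S(I):=\sum_{j\in I}|g_j|$.

Consider a call Safe$(Q)$, with $Q=Q(I,c,r)$, that froze a coordinate $i$. Radii never increase. Applying Lemma \ref{lem:safe}(c) to this freezing and to all later ones gives
\[
F_A\le F(\bar x)<F_A+\frac r2(\tau_k+\tau_{k-1}+\cdots+\tau_1)<F_A+\tau_kr .
\]
Hence $\bar x\in Q$ by Lemma \ref{lem:trap}. For each of the two points $w\in\{c',y\}$, inequality \eqref{eq:witness} yields
\[
\inner{g}{w-\bar x}\le F(w)-F(\bar x)\le14\tau_kr' .
\]
The two vectors $w-\bar x$ are supported on $I$, and their coordinates are at most $2r$ in absolute value. Since $\bar x_i=(c'_i+y_i)/2$, their $i$-th coordinates are $r'/2$ and $-r'/2$. Therefore
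\[
|g_i|\,r'/2\le14\tau_kr'+2rS(I\setminus\{i\}).
\]
As $r=32r'$, this implies $S(I)\le28\tau_n+129\,S(I\setminus\{i\})$. Starting from $S(\bar I)=0$ and using this at most $n$ times, we get $\|g\|\le S(\{1,\dots,n\})\le129^n\tau_n=\omega$.

The final cube contains $\bar x$, so the stopping rule gives $\|z-\bar x\|\le\eps/(4M)$. Also, $\inner{g}{z-\bar x}=0$. Thus, for all $u$,
\[
F(u)\ge F(\bar x)+\inner{g}{u-z}\ge F(z)-\frac{\eps}{4M}-\omega\|u-z\| .
\]
Multiply by $4M$ and use \eqref{eq:F}, the identity $4M\omega=\rho/4$ and the triangle inequality. This gives \eqref{eq:ekeland}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:main}:}
At most $n$ blocks freeze a coordinate. Every other block multiplies the radius by at most $\theta^B$, and every block starts with a radius in $(\eps/(4M\sqrt n),2R]$. Hence the number of blocks is at most
\begin{equation}\label{eq:blocks}
n+1+\frac{K+C}{B\log(1/\theta)} .
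\end{equation}
Each contraction divides the radius by $32$, so step 3.b executes Safe at most $CB\log(1/\theta)$ times in a block. Thus NB stops, and a) follows from Lemmas \ref{lem:final} and \ref{lem:certify}.

By Lemma \ref{lem:null}, the number of null blocks is at most $n$ plus the number of bad rounds. Since there are at most $n$ phases, b) follows from Proposition \ref{prop:bad}.

Step 2 and Test make at most $(n+1)B+C$ calls per block. Step 3.b makes at most $CB\log(1/\theta)$ calls per null block, and step 4 makes at most $C$ calls. Combining these counts with \eqref{eq:blocks} and b) proves c). \hfill$\square$

\section{Complexity results for sharp problems and near-stationarity}\label{sec:other}

We now transfer the upper bound to two other goals. An instance is \emph{$\rho$-sharp} if
\begin{equation}\label{eq:sharp}
\phi(x)-\phi^*\ge\rho\,\dist(x,X^*)\qquad\forall x\in\R^n,
\end{equation}
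where $X^*$ is its solution set. A point $x$ is \emph{$(\eps,\rho)$-nearly stationary} if there are $y$ and $v\in\partial\phi(y)$ with $\|y-x\|\le\eps$ and $\|v\|\le\rho$. It is \emph{$(\eps,\rho)$-Goldstein stationary} if the convex hull of $\bigcup_{\|y-x\|\le\eps}\partial\phi(y)$ contains a vector of norm at most $\rho$. The first property, studied in \cite{DD}, implies the second, studied in \cite{KS}.

\begin{corollary}\label{cor:other}
For sufficiently small $\eps$, each of the following can be computed with an expected number of calls bounded by \eqref{eq:upper}:
\begin{itemize}
\item[a)] an $\eps$-solution of any $\rho$-sharp instance;
\item[b)] an $(\eps,\rho)$-nearly stationary point of any instance.
\end{itemize}
\end{corollary}

\begin{proof}
Multiplying the tolerances by fixed constants changes only the value of $C$ in \eqref{eq:upper}.

a) Let $(x,v,\eta)$ be a $(\rho/2,\eps/2)$-solution triple. By \eqref{eq:sharp},
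\[
\phi(x)-\phi^*\le\frac\rho2\dist(x,X^*)+\frac\eps2\le\frac{\phi(x)-\phi^*}2+\frac\eps2 .
\]

b) Let $(x,v,\eta)$ be a $(\rho/2,\rho\eps/2)$-solution triple. Then
\[
\phi(u)+\rho\|u-x\|\ge\phi(x)+\frac\rho2(\|u-x\|-\eps)\qquad\forall u\in\R^n .
\]
So the left side has a minimizer $y$, and $\|y-x\|\le\eps$. The optimality condition at $y$ provides an element of $\partial\phi(y)$ of norm at most $\rho$.
\end{proof}

Statement a) requires neither knowledge of $\phi^*$ nor uniqueness of the solution.

\section{Optimal complexity results for NB}\label{sec:opt}

This section states a lower bound and combines it with the preceding upper bounds.

\subsection{A lower complexity bound}

For a run of an algorithm, let $N$ be its number of oracle calls if it stops and outputs a point $x$ for which $\partial_\eps\phi(x)$ contains a vector of norm at most $\rho$. Let $N:=\infty$ otherwise. The algorithm is not required to exhibit the vector. The next theorem is proved in Appendix \ref{sec:lb}.

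\begin{theorem}\label{thm:lb}
For every sufficiently small $\eps$, there is a probability distribution on $\rho$-sharp instances with $h\equiv0$ and $x_0=0$ such that every randomized algorithm satisfies
\begin{equation}\label{eq:lb}
\E\,\max\left\{(n+1)\frac K{\log K}-N,\ 0\right\}\le C\frac{K}{\log^2K}.
\end{equation}
The expectation is over the instance and the seed of the algorithm.
\end{theorem}

The theorem also covers algorithms that may fail. Fix $a>0$. By Markov's inequality, for any algorithm limited to $(n+1-a)K/\log K$ calls there is an instance on which it succeeds with probability at most $C/(a\log K)$.

\subsection{Optimality of the NB method}

Let $T_{\rm ran}(\eps)$ be the infimum of the worst-case expected number of calls, taken over all algorithms that almost surely output a $(\rho,\eps)$-solution triple on every instance. Let $T_{\rm det}(\eps)$ be the same infimum over deterministic algorithms.

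\begin{theorem}\label{thm:opt}
For every $n\ge1$, $M,R>0$ and $\rho\in(0,M)$, as $\eps\to0$,
\[
T_{\rm ran}(\eps)=\left(n+1+{\cal O}\left(\frac{\log\log K}{\log K}\right)\right)\frac K{\log K}
\]
and
\[
T_{\rm ran}(\eps)\le T_{\rm det}(\eps)\le(n(n+1)+o(1))\frac K{\log K}.
\]
The same statements hold for finding an $\eps$-solution of a $\rho$-sharp instance, an $(\eps,\rho)$-nearly stationary point, or an $(\eps,\rho)$-Goldstein stationary point.
\end{theorem}

\begin{proof}
The upper bounds are Corollaries \ref{cor:main} and \ref{cor:other}. For an algorithm that is almost surely correct, \eqref{eq:lb} gives $\E N\ge(n+1)K/\log K-CK/\log^2K$. This is the lower bound for triples.

The instances of Theorem \ref{thm:lb} are $\rho$-sharp, and an $\eps$-solution $x$ satisfies $0\in\partial_\eps\phi(x)$. This gives the lower bound for sharp problems. Finally, if $h\equiv0$ and $\|y-x\|\le\eps$, then $\partial\phi(y)$ is contained in the convex set $\partial_{2M\eps}\phi(x)$. Theorem \ref{thm:lb}, with $2M\eps$ in place of $\eps$, thus gives the lower bound for both notions of stationarity.
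\end{proof}

\section{Concluding remarks}\label{sec:concl}

In fixed dimension, solution triples are asymptotically cheaper than $\eps$-solutions. Any positive tolerance on the norm of the $\eps$-subgradient changes the optimal worst-case rate from linear to superlinear. The leading constant $n+1$ does not depend on that tolerance. It is the number of parameters of the apex of a cone in $\R^{n+1}$.

Several questions remain open. First, for deterministic algorithms we have determined the order $K/\log K$, but the leading constant only when $n=1$. For $n\ge2$ it lies between $n+1$ and $n(n+1)$. Second, our bounds are not uniform as $\rho\to0$, and it would be interesting to describe the transition to the complexity $\Theta(nK)$ at $\rho=0$. Third, we do not know whether the speedup already appears when $K$ is polynomial in $n$ and $M/\rho$. Fourth, NB uses RPB only in its last step. It is natural to ask whether a proximal bundle method with a suitable stepsize rule attains the superlinear rate by itself.

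\appendix

\section{Proof of Theorem \ref{thm:lb}}\label{sec:lb}

The notation of this appendix is independent of that of Sections \ref{sec:NB}--\ref{sec:proof}. Dividing $f$, $\rho$ and $\eps$ by $M$ changes $K$ by a constant, so we assume $M=1$.

The hard function is a maximum of cones with slowly decreasing slopes. Choose $\rho_1\in(\rho,1)$ and $\gamma\in(0,1)$ with $\rho_2:=(1-\gamma)\rho_1>\rho$. Fix a polytope that contains $\bar B(0,\rho_1)$ and is contained in $\bar B(0,1)$. Let $a_1,\dots,a_J$ be its vertices and $\sigma(x):=\max_j\inner{a_j}{x}$, so that
\begin{equation}\label{eq:sigma}
\rho_1\|x\|\le\sigma(x)\le\|x\| .
\end{equation}
These choices depend only on $n$ and $\rho$.

Let an integer $S\ge1$ and $\theta\in(0,1/2]$ be given, and set
\[
\nu:=\gamma/S,\qquad w_s:=1-s\nu,\qquad r_s:=R\,\theta^{s-1}/2 .
\]
Draw $(y_s,\beta_s)$, $s=1,\dots,S$, independently and uniformly from $\bar B(0,1)\times[1,2]$. Starting from $(c_0,b_0):=(0,0)$, define
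\[
(c_s,b_s):=(c_{s-1},b_{s-1})+r_s(y_s,\beta_s).
\]
For $0\le s\le S$, let
\[
q_s(x):=b_s+w_s\sigma(x-c_s),\qquad f_s:=\max_{0\le t\le s}q_t .
\]
The oracle of $f_s$ returns the subgradient $w_ta_j$, where $(t,j)$ is the lexicographically smallest pair with $t\le s$ and $b_t+w_t\inner{a_j}{x-c_t}=f_s(x)$. The random instance is $f:=f_S$, with $h\equiv0$ and $x_0=0$. Finally, let
\[
U_s:=\bar B\left(c_{s-1},\frac{6r_s}{\nu\rho_1}\right),\qquad s=1,\dots,S+1 .
\]

\begin{lemma}\label{lem:inst}
The following hold:
\begin{itemize}
\item[a)] $f$ is convex and $1$-Lipschitz continuous, $\|c_S\|\le R$, and $f(x)\ge f(c_S)+\rho_2\|x-c_S\|$ for all $x$;
\item[b)] $U_{s+1}\subseteq U_s$ for $1\le s\le S$;
\item[c)] for $1\le s\le S+1$, the oracles of $f$ and $f_{s-1}$ agree outside $U_s$;
\item[d)] if $\eps\le(\rho_2-\rho)r_{S+1}$ and $\partial_\eps f(x)$ contains a vector of norm at most $\rho$, then $x\in U_{S+1}$.
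\end{itemize}
\end{lemma}

\begin{proof}
We use repeatedly that $\sum_{i\ge s}r_i\le2r_s$.

a) Convexity and Lipschitz continuity are clear, and $\|c_S\|\le2r_1=R$. For $t\le S$, we have $q_t(c_S)\le b_t+\sum_{t<i\le S}r_i\le b_S$. Hence $f(c_S)=b_S$. The last claim follows from $f\ge q_S$, $w_S=1-\gamma$ and \eqref{eq:sigma}.

b) The two centers are at most $r_s$ apart, and the two radii differ by at least $3r_s/(\nu\rho_1)\ge r_s$.

c) For $s\le t\le S$, we have $b_t\le b_{s-1}+4r_s$, $\|c_t-c_{s-1}\|\le2r_s$ and $w_t\le w_{s-1}-\nu$. Thus
\[
q_t(x)\le q_{s-1}(x)+6r_s-\nu\rho_1\|x-c_{s-1}\| ,
\]
so $q_t<q_{s-1}$ outside $U_s$.

d) By a) and the definition of $\partial_\eps f$, we have $\rho_2\|x-c_S\|\le f(x)-f(c_S)\le\rho\|x-c_S\|+\eps$. Hence $\|x-c_S\|\le r_{S+1}$.
\end{proof}

It suffices to prove \eqref{eq:lb} for each value of the seed, so we fix a deterministic algorithm. Let $z_1,z_2,\dots$ be its queries on $f$, followed, if it stops, by its output point repeated forever. Let $t_s$ be the first index $t$ with $z_t\in U_s$, or $\infty$ if there is none. By Lemma \ref{lem:inst}(b), $t_1\le t_2\le\cdots\le t_{S+1}$. The next lemma shows that passing from one ball to the next almost always takes $n+1$ calls.

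\begin{lemma}\label{lem:level}
For $1\le s\le S$, the event $E_s:=\{t_s<\infty,\ t_{s+1}\le t_s+n\}$ has probability at most $C\theta/\nu$.
\end{lemma}

\begin{proof}
Condition on $(y_i,\beta_i)$ for $i<s$, and write $(y,\beta):=(y_s,\beta_s)$. By Lemma \ref{lem:inst}(c), the index $t_s$ and the points up to $z_{t_s}$ are the same as in the run on $f_{s-1}$. They are therefore fixed by the conditioning, and we may assume $t_s<\infty$. For the same reason, the points up to $z_{t_{s+1}}$ are the same as in the run on $f_s$. It thus suffices to bound, for each $i\in\{0,\dots,n\}$, the probability that the point with index $t_s+i$ in the run on $f_s$ lies in $U_{s+1}$.

At a query $z$, the oracle of $f_s$ gives one of two kinds of answer. Either it gives the answer of $f_{s-1}$, which we call type $0$. Or, for some $j\in\{1,\dots,J\}$, it returns the subgradient $w_sa_j$ and the value
\[
b_{s-1}+w_s\inner{a_j}{z-c_{s-1}}+r_sL_j(y,\beta),\qquad L_j(y,\beta):=\beta-w_s\inner{a_j}{y},
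\]
which we call type $j$. Indices after the algorithm has stopped are given type $0$.

Fix one of the at most $(J+1)^n$ sequences of types for the indices $t_s,\dots,t_s+i-1$. Feeding the corresponding answers to the algorithm defines a candidate $Z(y,\beta)$ for the point with index $t_s+i$. This candidate is a Borel function of the values of at most $n$ of the linear forms $L_j$ on $\R^{n+1}$. It equals the actual point whenever the actual types are the fixed ones.

These forms have a common zero $(d,\kappa)$ with $\|d\|=1$ and $|\kappa|\le1$. This is clear if there is no form. Otherwise, they have a nonzero common zero, and it satisfies $\kappa=w_s\inner{a_j}{d}$ for some $j$. So $d\neq0$, and we can normalize.

Use the volume-preserving coordinates
\[
(y,\beta)=(y',\beta')+\xi\,(d,\kappa),\qquad y'\perp d,\quad \beta',\xi\in\R .
\]
On $\bar B(0,1)\times[1,2]$ we have $\|y'\|\le1$ and $\beta'\in[0,3]$. For fixed $(y',\beta')$, the candidate $Z$ does not depend on $\xi$, whereas $c_s=c_{s-1}+r_s(y'+\xi d)$. The condition $Z\in U_{s+1}$ means $\|Z-c_s\|\le6\theta r_s/(\nu\rho_1)$, so it confines $\xi$ to an interval of length at most $12\theta/(\nu\rho_1)$. By Fubini's theorem, its probability is at most $C\theta/\nu$. A union bound over $i$ and over the sequences of types completes the proof.
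\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:lb}:}
Take $\theta:=1/K$, and let $S$ be the largest integer with $\eps\le(\rho_2-\rho)R\,\theta^S/2$. For small $\eps$ we have $\theta\le1/2$, $S\ge1$ and $|S-K/\log K|\le C$. By Lemma \ref{lem:inst}(a), the random instance satisfies (A1)--(A3) and is $\rho$-sharp.

Let $Y$ be the number of events $E_1,\dots,E_S$ that occur. Since $\nu=\gamma/S$, Lemma \ref{lem:level} gives
\[
\E Y\le CS^2\theta\le CK/\log^2K .
\]
Suppose that $N<\infty$. By Lemma \ref{lem:inst}(d), the output $z_{N+1}$ lies in $U_{S+1}$. Hence
\[
N+1\ge t_{S+1}=t_1+\sum_{s=1}^S(t_{s+1}-t_s)\ge1+(n+1)(S-Y).
\]
The inequality $N\ge(n+1)(S-Y)$ also holds when $N=\infty$. Therefore
\[
\max\left\{(n+1)\frac K{\log K}-N,\ 0\right\}\le C+(n+1)Y,
\]
and taking expectations proves \eqref{eq:lb}. \hfill$\square$

\end{document}
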